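# A short proof of the exponential inequality for stochastically normalized suprema

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubert and Lehéricy proved a deviation inequality for the supremum of a randomly normalized process indexed by a countable subset of a finite-dimensional space. They assume Bernstein bounds on the increments, with random fluctuation terms that satisfy the triangle inequality and are dominated by deterministic seminorms bounded on the index set. We derive their inequality from one union bound and one induction on the scale, without nested partitions or a peeling lemma. Under the same assumptions and with no loss in the constants, the argument also removes the logarithmic factor from the probability, is uniform in the base point, and allows a linear normalization in place of the quadratic one.

**Keywords** Bernstein's inequality · supremum of a random process · random normalization · modulus of continuity

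## 1 Introduction

We start from Theorem 5 of Aubert and Lehéricy [1]. Take a process $(Y_t)_{t\in S}$ indexed by a countable subset of a vector space of finite dimension $D$, whose increments obey a Bernstein inequality with random fluctuation terms $R_2(t,s)$ and $R_\infty(t,s)$. Suppose that these terms satisfy the triangle inequality and that, on an event $A$, they are dominated by deterministic seminorms for which $S$ has diameter at most $v$ and $w$ respectively. Write $\Delta_c=R_2\vee(cR_\infty)$ for $c\geqslant0$. The theorem states that for $t_0\in S$, $\sigma>0$ and $x\geqslant0$,

$$
\mathbb P\left(\left\{\sup_{t\in S}\frac{Y_t-Y_{t_0}}{\Delta_c(t,t_0)^2+\sigma^2}\geqslant4\sigma^{-2}\Psi(\sigma,x)\right\}\cap A\right)\leqslant2\left(\log\left(\frac{v\vee(cw)}{\sigma}\right)\vee0+1\right)e^{-x},\tag{1}
$$

where $\Psi$ is the explicit threshold given in (4) below. This extends to random fluctuation terms a consequence of Baraud's inequality [2]. It is the main tool behind the oracle inequalities of [3].

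The proof in [1], the only one we know of, has two stages. The first bounds the supremum over one random ball around $t_0$. Following [2], it builds two sequences of nested partitions, chains along their common refinement with a special treatment of the first link, and estimates the resulting entropy series. The second stage extends Massart's peeling lemma [4, Lemma 4.23] to random shells and takes a further union bound over them. For martingales under bracketing conditions, van Handel [5] had likewise combined peeling over random shells with an extension of a maximal inequality of van de Geer [6, Theorem 8.13]. See [7] for a recent variant that uses the realized quadratic variation.

This note replaces both stages by one short induction. We drop the base point and bound *all* the increments in terms of the random distance. This stronger statement reproduces itself from one scale to the next: rounding both endpoints to a deterministic $r$-net splits an increment of random length at most $4r$ into an increment between net points and two increments of length at most $r$. All radii are then controlled on the same event, so no peeling lemma is needed.

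The ingredients are classical, and the induction is a form of Kolmogorov's chaining. For deterministic distances, it is well known that chaining controls all scales at once: see Dudley [8], Pollard's chaining lemma [9, Section VII.2], Panchenko's notes [10] and, for mixed tails, [11]. Our union bound over all pairs in each net is modelled on Pollard's. Rounding both endpoints is the usual one-step discretization [12, Section 5.3]. The observation that deterministic rounding changes the random distance by a controlled amount is used in [1] for the first link of the chain. What we add is to use it at every scale, in an induction on the modulus of continuity for the random distance.

## 2 Main result

Throughout, $\wedge$ and $\vee$ denote minimum and maximum, and $\sigma/0=+\infty$ for $\sigma>0$. Let $S$ be a nonempty countable subset of a real vector space $E$ of finite dimension $D$, and let $(Y_t)_{t\in S}$ be real random variables. Let $R_2,R_\infty$ be nonnegative random functions on $S\times S$, not necessarily symmetric, and let $A$ be an event. We make two assumptions.

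**(H1)** For all $s,t\in S$ and all $p,q,\xi>0$,

$$
\mathbb P\left(\left\{Y_t-Y_s>p\sqrt{2\xi}+q\xi,\ \ R_2(t,s)\leqslant p,\ \ R_\infty(t,s)\leqslant q\right\}\cap A\right)\leqslant e^{-\xi}.\tag{2}
$$

**(H2)** There are deterministic seminorms $N_2,N_\infty$ on $E$ and constants $v,w\geqslant0$ such that on $A$, for all $s,t,u\in S$,

$$
\begin{cases}
R_j(t,s)\leqslant R_j(t,u)+R_j(u,s)\quad\text{for }j\in\{2,\infty\},\\
R_2(t,s)\leqslant N_2(t-s)\leqslant v,\\
R_\infty(t,s)\leqslant N_\infty(t-s)\leqslant w.
\end{cases}\tag{3}
$$

These are the assumptions of [1, Theorem 5], except that (H1) is slightly weaker: in [1], the first inequality inside (2) is not strict, and $p,q,\xi$ may vanish. Criteria for (H1), in particular for martingales, can be found in [1, Section 2].

**Theorem 1.** *Assume (H1) and (H2). Fix $c\geqslant0$, $\sigma>0$ and $x\geqslant0$. Set $\Delta_c=R_2\vee(cR_\infty)$,*

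$$
a=\sigma\wedge v,\qquad b=\frac\sigma c\wedge w,\qquad L=\frac{v\vee(cw)}{\sigma}\vee e,\qquad y=x+D\log L,
$$

*and*

$$
\Psi(\sigma,x)=20\left(a\sqrt y+by\right).\tag{4}
$$

*Then*

$$
\mathbb P\left(\left\{\sup_{s,t\in S}\frac{Y_t-Y_s}{\sigma\vee2\Delta_c(t,s)}>3.9\,\sigma^{-1}\Psi(\sigma,x)\right\}\cap A\right)\leqslant e^{-x}.\tag{5}
$$

The function $\Psi$ is exactly that of [1]. The following corollary therefore contains (1), whose right-hand side is at least $2e^{-x}$.

**Corollary 2.** *In the setting of Theorem 1, suppose either that $v\vee w>0$, or that (H1) holds in the form assumed in [1]. Then, for every $t_0\in S$,*

$$
\mathbb P\left(\left\{\sup_{t\in S}\frac{Y_t-Y_{t_0}}{\Delta_c(t,t_0)^2+\sigma^2}\geqslant4\sigma^{-2}\Psi(\sigma,x)\right\}\cap A\right)\leqslant e^{-x}.\tag{6}
$$

*Proof.* We may assume $x>0$. If $v\vee w>0$, then $\Psi(\sigma,x)>0$. Since $\sigma(\sigma\vee2\Delta_c)\leqslant\Delta_c^2+\sigma^2$ and $3.9<4$, the event in (6) is contained in the event in (5). If $v=w=0$, the form of (2) assumed in [1], with $s=t$, $p=q=0$ and $\xi=x$, reads $\mathbb P(A)\leqslant e^{-x}$. □

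## 3 Proof

We first merge the two fluctuation terms into one. A union bound then controls the increments between net points, and an induction extends this control to all of $S$.

*Proof of Theorem 1.* If $D=0$, the event in (5) is empty, so let $D\geqslant1$. We may also assume that $S$ is finite and $v,w>0$. Indeed, take finite sets $S_n$ increasing to $S$. Since $\Psi$ is continuous and nondecreasing in $(v,w)$, the event in (5) is the increasing union of the corresponding events for $(S_n,v+1/n,w+1/n)$.

Choose any norm $\|\cdot\|$ on $E$ for which $S$ has diameter at most $1$, and set

$$
R=\frac{R_2}{a}\vee\frac{R_\infty}{b},\qquad N=\frac{N_2}{a}\vee\frac{N_\infty}{b}\vee\|\cdot\|.
$$

Then $N$ is a deterministic norm. Note that $\frac1a=\frac1\sigma\vee\frac1v$ and $\frac1b=\frac c\sigma\vee\frac1w$. Hence, by (3), on $A$ the function $R$ satisfies the triangle inequality and, for all $s,t\in S$,

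$$
R(t,s)\leqslant N(t-s)\leqslant L,\qquad R(t,s)\leqslant1\vee\frac{\Delta_c(t,s)}{\sigma}\leqslant L.\tag{7}
$$

**The union bound.** Call *scale* any number $r\leqslant L$ of the form $2\cdot4^k$ with $k\in\mathbb Z$. For each scale $r$, fix a maximal subset $T_r$ of $S$ whose points are at mutual $N$-distances greater than $r$. By maximality, every point of $S$ is within $N$-distance $r$ of $T_r$. The $N$-balls of radius $r/2$ centered at the points of $T_r$ are disjoint and lie in a ball of radius $L+r/2$. Comparing volumes gives

$$
|T_r|\leqslant(1+2L/r)^D\leqslant(3L/r)^D.
$$

Put

$$
x_r=x+3D\log(3L/r),\qquad h_r=a\sqrt{2x_r}+bx_r.
$$

Let $G$ be the part of $A$ on which, for every scale $r$,

$$
\forall s,t\in T_r,\qquad R(t,s)\leqslant6r\ \Longrightarrow\ Y_t-Y_s\leqslant6r\,h_r.\tag{8}
$$

Applying (2) with $p=6ra$, $q=6rb$ and $\xi=x_r$, and summing over pairs and scales, we get

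$$
\mathbb P(A\setminus G)\leqslant\sum_r|T_r|^2e^{-x_r}\leqslant e^{-x}\sum_r\left(\frac r{3L}\right)^D\leqslant\frac{e^{-x}}3\sum_{k\geqslant0}4^{-k}\leqslant e^{-x}.
$$

The rest of the proof is deterministic: fix an outcome in $G$.

**The induction.** We claim that for every scale $r$,

$$
\forall s,t\in S,\qquad R(t,s)\leqslant4r\ \Longrightarrow\ Y_t-Y_s\leqslant12r\,h_{r/4}.\tag{9}
$$

For all small enough $r$ we have $T_r=S$, because $S$ is finite and $N$ is a norm. Then (9) follows from (8) and $h_r\leqslant h_{r/4}$.

Now let $r$ be a scale, assume (9) at the scale $r/4$, and let $R(t,s)\leqslant4r$. Pick $t',s'\in T_r$ with $N(t-t')\leqslant r$ and $N(s-s')\leqslant r$. By (7) and the triangle inequality,

$$
R(t,t')\leqslant r,\qquad R(s',s)\leqslant r,\qquad R(t',s')\leqslant N(t'-t)+R(t,s)+N(s-s')\leqslant6r.
$$

Apply the induction hypothesis to the first two pairs and (8) to the third:

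$$
\begin{aligned}
Y_t-Y_s&=(Y_t-Y_{t'})+(Y_{s'}-Y_s)+(Y_{t'}-Y_{s'})\\
&\leqslant3r\,h_{r/16}+3r\,h_{r/16}+6r\,h_r\\
&\leqslant12r\,h_{r/4}.
\end{aligned}
$$

The last inequality holds because $\xi\mapsto a\sqrt{2\xi}+b\xi$ is concave and $x_{r/4}$ is the midpoint of $x_r$ and $x_{r/16}$. This proves (9).

**Conclusion.** Given $s,t\in S$, let $z=\frac12\vee\frac{\Delta_c(t,s)}\sigma$. By (7), $z\in[\frac12,L]$, so there is a scale $r\geqslant\frac12$ with $r\leqslant z<4r$. By (7) again, $R(t,s)\leqslant1\vee z\leqslant4r$, so (9) applies. Since $r\geqslant\frac12$, $3\log24<10$ and $\log L\geqslant1$,

$$
x_{r/4}\leqslant x+3D\log(24L)\leqslant13y,\qquad\text{hence}\qquad h_{r/4}\leqslant13\left(a\sqrt y+by\right).
$$

Therefore

$$
Y_t-Y_s\leqslant156\,z\left(a\sqrt y+by\right)=3.9\,\sigma^{-1}\Psi(\sigma,x)\,\big(\sigma\vee2\Delta_c(t,s)\big).
$$

The event in (5) is thus contained in $A\setminus G$, which has probability at most $e^{-x}$. □
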